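\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Equivalence of a Wide Neural Net and Kernel Regression:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much work does it take to prove that a wide, fully-trained ReLU net predicts like kernel regression with the \emph{Neural Tangent Kernel (NTK)}? \citet{arora2019exact} showed that this happens at a width polynomial in all parameters, including the depth. Their proof combines a long conditioning argument for the backward pass with the perturbation theory of \citet{allen2019convergence}.

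This paper replaces both by one estimate. We write the whole net as a triangular system and bound its resolvent by a chi-squared moment calculation. Convergence of the kernel at initialization then follows from a scalar recursion, and its stability during training follows from two linear identities. The proof is self-contained, and the only concentration result it imports is Bernstein's inequality for scalar sums.
\end{abstract}

\section{Introduction}

Why should a deep net, with all layers trained on a non-convex loss, end up computing a kernel predictor? The informal answer is brief \citep{jacot2018neural}. In a wide net, inner products of gradients start close to a deterministic kernel, and training moves the weights too little to change them. Theorem 3.2 of \citet{arora2019exact} turns this answer into a guarantee for ReLU nets of finite width, trained for infinite time.

The proof is far longer than the informal answer, for two reasons. First, the backward pass reuses the weights of the forward pass, and this dependence has to be removed. Second, the width $m$ is allowed to be polynomial in the depth $L$. Bounding a perturbation by the product of the norms of the layers loses a factor exponential in $L$. One must therefore control long matrix products whose activation patterns change during training. The two difficulties have been treated by separate methods, which suggests a question:
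\begin{center}
\emph{Is there one elementary estimate that takes care of both?}
\end{center}

\paragraph{Our contributions.}
We give such an estimate, Lemma~\ref{lem:resolvent}. Let the matrix $A$ contain the weights between all neurons, and let the diagonal matrix $E$ record which neurons are active. Then $\norm{(I-AE)^{-1}}=O(L^{3/2})$ simultaneously for all patterns $E$ near the initial one. From this we derive the equivalence theorem at full strength. All layers are trained, the time is infinite, the width is polynomial, and the output multiplier $\kappa$ depends only on $\epsilon$ and $\log(n/\delta)$. We also recover the companion theorem at initialization, with its original width bound.

The argument never conditions a weight matrix on the forward pass. It needs no covering nets, no bounds on sparse submatrices, and no term-by-term expansion of perturbed matrix products.

\subsection{Notation}
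We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. The parameters $\theta$ are treated as one long vector. The $e_i$ are standard basis vectors, $[n]=\{1,\dots,n\}$, and $\sigma(z)=\max(z,0)$. The constants $C,c>0$ and those hidden in $O(\cdot)$ are absolute, and may change from line to line.

For a random variable $X$, let $\norm{X}_{L^q}=(\E|X|^q)^{1/q}$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr\big[\,|X|>e\norm{X}_{L^q}\big]\le e^{-q}.
\end{equation}
We use Bernstein's inequality \citep[Theorem 2.8.1]{vershynin2018high} in its integrated form: if $X_1,\dots,X_m$ are independent and $\E e^{|X_i|/\beta}\le2$, then
\begin{equation}\label{eq:bernstein}
\Big\lVert\frac1m\sum_{i=1}^m(X_i-\E X_i)\Big\rVert_{L^q}\le C\beta\sqrt{q/m}\qquad(1\le q\le m).
\end{equation}

\section{Related Work}

\citet{jacot2018neural} introduced the NTK and computed it by a forward recursion, sending the widths to infinity one at a time. \citet{arora2019exact} obtained finite-width bounds by analyzing the backward pass with Gaussian conditioning, and took the forward estimates from \citet{daniely2016toward}. The closest work to our treatment of initialization is \citet{terjek2025mlps}. They write the kernel as a quadratic form in the output weights, replace that form by its trace, and prove an approximate gradient independence. Their rate in $m$ is better than ours for non-parallel inputs, but they do not analyze training. We make the same replacement at every neuron, which lets the recursion of \citet{jacot2018neural} run at finite width.

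Stability with polynomial dependence on depth is due to \citet{allen2019convergence} and \citet{zou2018stochastic}. They bound unperturbed products, and their restrictions to sparse vectors, by covering arguments, and then expand the perturbed products. Recent analyses \citep{li2025optimal,zhou2026optimal} continue to build on these estimates. We keep two ideas from this line of work: few neurons change sign, and a difference of ReLUs is a diagonal matrix applied to the difference of their arguments. The exit-time argument that confines the flow is the standard one of \citet{du2019gradient}. The quantity that we track along the flow is exactly conserved at infinite width, as the solution formula in \citet{lee2019wide} shows.

The ingredients of Lemma~\ref{lem:resolvent} also have precedents. The triangular form of a net appears in \citet{elghaoui2021implicit}. \citet{hanin2020products} use sign symmetry to study moments of a ReLU Jacobian applied to a fixed vector. Estimating a norm with a random test vector is classical \citep{dixon1983estimating}. \citet{nguyen2021tight} combine a union bound over activation patterns with covering nets to bound Lipschitz constants. Finally, Lemma~\ref{lem:domination} uses the power series view of kernels from \citet{daniely2016toward} and reproves a decay rate known from \citet{hayou2019impact}. What we add is the direct moment bound on the resolvent and the short derivation of the whole theorem from it.

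\section{Neural Tangent Kernel}

\paragraph{The net and its limiting kernels.}
For an input $x\in\R^d$, put $g^{(0)}=x$ and
\[
z^{(h)}=W^{(h)}g^{(h-1)}\quad(h\in[L+1]),\qquad g^{(h)}=\sqrt{2/m}\;\sigma(z^{(h)})\in\R^m\quad(h\in[L]).
\]
The output is $f(\theta,x)=z^{(L+1)}\in\R$. At initialization, the entries of $\theta=(W^{(1)},\dots,W^{(L+1)})$ are independent standard Gaussians.

For standard Gaussians $U,V$ with correlation $\rho$, let $\phi(\rho)=2\E[\sigma(U)\sigma(V)]$. The formulas of \citet{cho2009kernel} read
\begin{equation}\label{eq:phi}
\phi(\rho)=\rho\,\phi'(\rho)+\frac{\sqrt{1-\rho^2}}{\pi},\qquad
\phi'(\rho)=2\Pr[U>0,V>0]=\frac12+\frac{\arcsin\rho}{\pi}.
\end{equation}
Thus $\phi(1)=1$, $0\le\phi'\le1$, and $\phi'$ is H\"older continuous with exponent $1/2$. For unit vectors $x,x'$, start from $\Sigma^{(0)}=\Theta^{(0)}=\ip{x}{x'}$ and define
\begin{equation}\label{eq:ntk}
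\Sigma^{(h+1)}=\phi(\Sigma^{(h)}),\qquad \Theta^{(h+1)}=\Sigma^{(h+1)}+\phi'(\Sigma^{(h)})\,\Theta^{(h)}.
\end{equation}
The NTK is $\Theta^{(L)}(x,x')$, and $|\Theta^{(h)}|\le h+1$. The kernels extend to other inputs by positive homogeneity. The net and its gradient are also positively homogeneous in $x$, so estimates for unit inputs carry over to $\norm{x}\le1$.

\paragraph{The net as one triangular system.}
Stack the pre-activations into $z=(z^{(1)},\dots,z^{(L+1)})\in\R^N$, where $N=Lm+1$. Then
\begin{equation}\label{eq:system}
z=A\sigma(z)+(W^{(1)}x,0,\dots,0),
\end{equation}
where block $(h+1,h)$ of $A$ is $\sqrt{2/m}\,W^{(h+1)}$ and all other blocks are zero. A \emph{gate matrix} is a diagonal $N\times N$ matrix $E$ with entries in $[0,1]$. Since $AE$ is nilpotent, $I-AE$ is invertible. Let $D$ be the gate matrix with $D_{ii}=\mathbf 1\{z_i>0\}$. For a change of parameters $\Delta$, define
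\[
T\Delta=\big(\Delta^{(h)}g^{(h-1)}\big)_{h\in[L+1]}\in\R^N,\qquad\text{so that}\quad\norm{T}=\max_{0\le h\le L}\norm{g^{(h)}}.
\]
Differentiating \eqref{eq:system} gives $dz=AD\,dz+T\,d\theta$. Hence
\begin{equation}\label{eq:gradient}
\frac{\partial z}{\partial\theta}=(I-AD)^{-1}T,\qquad \nabla f(\theta,x)=T^\top(I-AD)^{-\top}e_N.
\end{equation}
The next lemma, proved in Section~\ref{sec:resolvent}, is our key estimate.

\begin{lem}[Resolvent bound]\label{lem:resolvent}
Fix $x$ and let $m\ge L$, $p=\lfloor m/L\rfloor$ and $s=p/\log(N+1)$. With probability at least $1-e^{-p}$ over the initialization, every gate matrix $E$ that differs from $D$ in at most $s$ entries satisfies
\[
\norm{(I-AE)^{-1}}\le\Lambda:=CL^{3/2}.
\]
\end{lem}

The case $E=D$ already yields Theorem 3.1 of \citet{arora2019exact}. The proof is in Section~\ref{sec:init}, where Remark~\ref{rem:unequal} covers unequal widths.

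\begin{thm}[The kernels at initialization]\label{thm:init}
Let $\epsilon,\delta\in(0,1]$, $\norm{x},\norm{x'}\le1$ and $m\ge CL^6\epsilon^{-4}\log(2L/\delta)$. With probability at least $1-\delta$,
\begin{align*}
\big|\ip{g^{(h)}(x)}{g^{(h)}(x')}-\Sigma^{(h)}(x,x')\big|&\le\epsilon\qquad(0\le h\le L),\\
\big|\ip{\nabla f(\theta,x)}{\nabla f(\theta,x')}-\Theta^{(L)}(x,x')\big|&\le L\epsilon.
\end{align*}
\end{thm}

\paragraph{Training and kernel regression.}
Take data $(x_i,y_i)_{i\in[n]}$ with $\norm{x_i}\le1$ and $|y_i|\le1$, and a unit test point $x_{te}$. Let $H^*=(\Theta^{(L)}(x_i,x_j))_{i,j\in[n]}$ have least eigenvalue $\lambda_0>0$, and let $k_{te}=(\Theta^{(L)}(x_{te},x_i))_{i\in[n]}$. Kernel regression predicts
\[
f_{ntk}(x_{te})=k_{te}^\top(H^*)^{-1}y.
\]
The net is multiplied by $\kappa>0$ and trained by gradient flow on $\ell(\theta)=\frac12\sum_i(\kappa f(\theta,x_i)-y_i)^2$. Its prediction is $f_{nn}(x_{te})=\lim_{t\to\infty}\kappa f(\theta(t),x_{te})$.

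Because ReLU has a kink, the flow needs a definition. Call a gate matrix $E$ \emph{admissible} if $E_{ii}=D_{ii}$ whenever $z_i\ne0$. Let $\partial f(\theta,x)$ be the convex hull of the vectors $T^\top(I-AE)^{-\top}e_N$ over admissible $E$. A \emph{gradient flow} is a locally absolutely continuous curve such that, for almost every $t\ge0$,
\begin{equation}\label{eq:flow}
\dot\theta=-\kappa\sum_{i=1}^n\big(\kappa f(\theta,x_i)-y_i\big)v_i\qquad\text{with } v_i\in\partial f(\theta,x_i).
\end{equation}
This covers every convention $\dot\sigma(0)\in[0,1]$, and it permits sliding along a kink.

The chain rule remains valid \citep[cf.][]{bolte2021conservative}. Indeed, $\dot z_i=0$ almost everywhere on $\{t:z_i=0\}$. So for almost every $t$ we have $\dot z=AE\dot z+T\dot\theta$ for all admissible $E$, and therefore
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}f(\theta,x)=\ip{v}{\dot\theta}\qquad\text{for all }v\in\partial f(\theta,x).
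\end{equation}
Flows exist locally because the right side of \eqref{eq:flow} is upper semicontinuous with nonempty compact convex values \citep[Chapter 2]{aubin1984differential}. They extend to all times because \eqref{eq:chain} gives $\int\norm{\dot\theta}^2dt\le\ell(\theta(0))$.

\begin{thm}[The trained net matches kernel regression]\label{thm:main}
Let $\epsilon,\delta\in(0,1]$, and suppose that
\begin{equation}\label{eq:width}
\kappa\le\frac{c\,\epsilon}{\sqrt{\log(2n/\delta)}},\qquad
m^{1/3}\ge\frac{CL^{15}n^5}{\lambda_0^5\,\kappa^4}\log\frac{2Lmn}{\delta}.
\end{equation}
With probability at least $1-\delta$ over the initialization, every gradient flow converges, and
\[
|f_{nn}(x_{te})-f_{ntk}(x_{te})|\le\epsilon.
\]
\end{thm}

This is Theorem 3.2 of \citet{arora2019exact}, since \eqref{eq:width} holds for suitable $1/\kappa=\poly(1/\epsilon,\log(n/\delta))$ and all $m\ge\poly(1/\kappa,L,1/\lambda_0,n,\log(1/\delta))$. The bound on the labels is a normalization: dividing $y$, $\kappa$ and $\epsilon$ by a common factor only changes the speed of the flow.

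The proof, in Section~\ref{sec:main}, has three steps. Lemma~\ref{lem:resolvent} shows that the gradients barely change in a large ball around the initialization. Consequently, one linear combination of the outputs is almost conserved by the flow, and its final value is $f_{nn}-f_{ntk}$. Lastly, its initial value is Gaussian with variance $O(\kappa^2)$.

The last step fills a small gap in the original proof. In Lemma F.1 of \citet{arora2019exact}, the initial outputs on the training set produce a term $\sqrt n\,\epsilon_{init}$ that is not carried into the final bound. Carrying it along would make $\kappa$ depend polynomially on $n$ and $\lambda_0$.

\section{Conclusion}
A single bound on a resolvent explains both why the tangent kernel of a wide ReLU net concentrates and why it survives training. We have not optimized the exponents in \eqref{eq:width}. The moment calculation uses the conditional independence of the neurons in a layer, which weight sharing destroys. Finding an equally short proof for convolutional nets is a natural next problem.

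\appendix

\section{Proof of Lemma~\ref{lem:resolvent}}\label{sec:resolvent}

\begin{proof}
The matrix $(I-AE)^{-1}=\sum_k(AE)^k$ is affine in each entry of $E$, because a path through the net visits a neuron at most once. We can therefore round the entries of $E$ to $0$ or $1$, one at a time, without decreasing the norm. So it suffices to treat the matrices $E$ obtained by flipping $D$ on a set $S\subseteq[N]$ with $|S|\le s$. There are at most $(N+1)^s=e^p$ such sets. Fix one, and let $G=(I-AE)^{-1}$.

Let $\xi\in\R^N$ be an independent standard Gaussian vector. Its component along the top right singular vector of $G$ has $2p$-th moment $(2p-1)!!\ge p!\ge(p/e)^p$. Hence
\begin{equation}\label{eq:probe}
\big\lVert\norm{G}^2\big\rVert_{L^p}\le\frac ep\,\big\lVert\norm{G\xi}^2\big\rVert_{L^p}.
\end{equation}
The vector $\zeta=G\xi$ is computed by a forward pass. Writing $E^{(h)}$ for the $h$-th block of $E$,
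\[
\zeta^{(1)}=\xi^{(1)},\qquad \zeta^{(h+1)}=\sqrt{2/m}\,W^{(h+1)}E^{(h)}\zeta^{(h)}+\xi^{(h+1)}.
\]
Put $V_1=1$ and $V_{h+1}=1+\frac2m\norm{E^{(h)}\zeta^{(h)}}^2$.

Condition on the weights and on $\xi$ in the layers before $h$. The pairs $(z_i,\zeta_i)$ in layer $h$ are then independent centered Gaussian vectors, and $\zeta_i$ has variance $V_h$. Negating a pair preserves its law. So $D_{ii}$ is a fair coin independent of $\zeta_i^2$, unless $g^{(h-1)}=0$, in which case $D_{ii}=0$. It follows that $\norm{E^{(h)}\zeta^{(h)}}^2/V_h$ is chi-squared with a random number of degrees of freedom. This number is at most $K+s\le K+p$, where $K\sim\mathrm{Binomial}(m,1/2)$.

We have $\E(\chi_k^2)^p=k(k+2)\cdots(k+2p-2)\le(k+2p)^p$. Using also $u\le e^{u-1}$, we can bound the conditional $p$-th moment of $(V_{h+1}-1)/V_h$ by
\[
\E\Big(\frac{2K+6p}{m}\Big)^p\le e^{6p^2/m}\,\E e^{p(2K-m)/m}=e^{6p^2/m}\cosh^m(p/m)\le e^{7p^2/m}\le e^{7p/L}.
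\]
Thus $\norm{V_{h+1}}_{L^p}\le1+e^{7/L}\norm{V_h}_{L^p}$, and so
\begin{equation}\label{eq:variance}
\norm{V_h}_{L^p}\le e^7(L+1)\qquad(h\in[L+1]).
\end{equation}
Conditionally, $\norm{\zeta^{(h)}}^2/V_h$ is chi-squared with at most $m$ degrees of freedom. Summing over the layers gives
\[
\big\lVert\norm{\zeta}^2\big\rVert_{L^p}\le e^7(L+1)^2(m+2p).
\]
Since $p\ge m/(2L)$, \eqref{eq:probe} now shows that $\norm{G}^2$ has $L^p$ norm at most $CL^3$. By Markov's inequality, $\norm{G}^2>e^2CL^3$ has probability at most $e^{-2p}$. A union bound over $S$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:init}}\label{sec:init}

\begin{proof}
We may take $x,x'$ to be unit vectors. A prime on a vector or matrix refers to the input $x'$. Put $q=\log(7L/\delta)$ and $\tau=\sqrt{q/m}$. The assumption on $m$ ensures that $q\le p$ and $L^3\tau\le c\epsilon^2$, with $c$ as small as we wish. We will use at most $7L$ events, each failing with probability at most $e^{-q}$.

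\paragraph{Activations.}
Let $\rho_h$ be the cosine of the angle between $g^{(h)}$ and $g'^{(h)}$. Let $\nu_h$ be $2/m$ times the number of neurons in layer $h$ that are active on both inputs. For $0\le h<L$, condition on the first $h$ layers and apply \eqref{eq:bernstein} and \eqref{eq:markov} to sums over the rows of $W^{(h+1)}$. This gives
\begin{align*}
\norm{g^{(h+1)}}^2&=\norm{g^{(h)}}^2\,(1+O(\tau)),\quad\text{and likewise for }g',\\
\ip{g^{(h+1)}}{g'^{(h+1)}}&=\norm{g^{(h)}}\,\norm{g'^{(h)}}\,(\phi(\rho_h)+O(\tau)),\\
\nu_{h+1}&=\phi'(\rho_h)+O(\tau).
\end{align*}
So all the norms are $1+O(L\tau)$, and $\rho_{h+1}=\phi(\rho_h)+O(\tau)$. Since $\phi$ is $1$-Lipschitz, $\rho_h=\Sigma^{(h)}+O(L\tau)$. With the H\"older continuity of $\phi'$, we obtain
\begin{equation}\label{eq:forward}
\ip{g^{(h)}}{g'^{(h)}}=\Sigma^{(h)}+O(L\tau),\qquad \nu_{h+1}=\phi'(\Sigma^{(h)})+O(\sqrt{L\tau}).
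\end{equation}
This proves the first claim. As no $g^{(h)}$ vanishes on these events, almost surely no pre-activation does, and the convention for $\dot\sigma(0)$ is immaterial.

\paragraph{Gradients.}
Define
\[
J_h=\partial g^{(h)}/\partial\theta,\qquad M_h=J_h(J'_h)^\top,\qquad k_h=\ip{g^{(h)}}{g'^{(h)}}+\tr M_h.
\]
These depend only on the first $h$ layers. We have $M_0=0$ and $k_0=\Theta^{(0)}$. For $h\ge1$, \eqref{eq:gradient} shows that $J_h$ is $\sqrt{2/m}$ times a block row of $D(I-AD)^{-1}T$. Since $\norm{T},\norm{T'}\le2$, Lemma~\ref{lem:resolvent} for the two inputs gives $\norm{M_h}\le8\Lambda^2/m$.

Consider a neuron $i$ in layer $h+1$ with incoming weights $w$, so that $z_i=w^\top g^{(h)}$. Its gradient is $g^{(h)}$ with respect to $w$, and $J_h^\top w$ with respect to the earlier layers. Therefore
\begin{equation}\label{eq:neuron}
\ip{\nabla z_i}{\nabla z_i'}=k_h+Y_i,\qquad Y_i=w^\top M_hw-\tr M_h.
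\end{equation}
Here $w$ is independent of $M_h$. Diagonalizing the symmetric part of $M_h$ gives $Y_i=\sum_{j=1}^m\mu_j(\gamma_j^2-1)$, with independent standard Gaussians $\gamma_j$ and $|\mu_j|\le\norm{M_h}$. By \eqref{eq:bernstein}, the $L^q$ norm of $Y_i$ given the first $h$ layers is at most $Cm\norm{M_h}\tau$. By the triangle inequality, the same bound holds for the average of $|Y_i|$ over layer $h+1$. By \eqref{eq:markov}, we may assume that this average is $O(m\norm{M_h}\tau)=O(L^3\tau)$ for each $h\le L$.

For $h<L$, the trace of $M_{h+1}$ is $2/m$ times the sum of \eqref{eq:neuron} over the neurons active on both inputs. Hence
\[
k_{h+1}=\ip{g^{(h+1)}}{g'^{(h+1)}}+\nu_{h+1}k_h+O(L^3\tau).
\]
Subtract \eqref{eq:ntk}, and use \eqref{eq:forward}, $\nu_{h+1}\le1+C\tau$ and $|\Theta^{(h)}|\le L$:
\[
|k_{h+1}-\Theta^{(h+1)}|\le(1+C\tau)\,|k_h-\Theta^{(h)}|+C\sqrt{L^3\tau}.
\]
Thus $k_L=\Theta^{(L)}+O(L\sqrt{L^3\tau})$. Finally, \eqref{eq:neuron} at the output neuron gives $\ip{\nabla f(\theta,x)}{\nabla f(\theta,x')}=k_L+O(L^3\tau)$. The total error is at most $L\epsilon$.
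\end{proof}

\begin{rem}[Unequal widths; not needed for Theorem~\ref{thm:main}]\label{rem:unequal}
Theorem~\ref{thm:init} also holds when layer $h$ has any width $d_h\ge m$ and scaling $\sqrt{2/d_h}$. Only the bound on $Y_i$ needs a new argument. Write $J_h=P_hT$, where $P_h$ is $\sqrt{2/d_h}$ times the $h$-th block row of $D(I-AD)^{-1}$. The proof of \eqref{eq:variance} applies with $S=\emptyset$ and $V_{h+1}=1+\norm{P_h\xi}^2$. Then \eqref{eq:probe} for $P_h$ bounds $\norm{P_h}^2$ in $L^p$ by $CL^2/m$, and Jensen's inequality in $\xi$ bounds $\norm{P_h}_F^2$ in $L^p$ by $CL$. Now take $q=\log(9L/\delta)$, and replace the two events from Lemma~\ref{lem:resolvent} by $4L$ applications of \eqref{eq:markov}. We get $\norm{M_h}\le CL^2/m$ and $\norm{M_h}_F\le CL^{3/2}/\sqrt m$. The weighted Bernstein inequality \citep[Theorem 2.8.2]{vershynin2018high} bounds the conditional $L^q$ norm of $Y_i$ by $C(\sqrt q\,\norm{M_h}_F+q\norm{M_h})=O(L^2\tau)$, which suffices.
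\end{rem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Write $x_0=x_{te}$. Let $\bar\Theta$ and $\bar\Sigma$ be the matrices of $\Theta^{(L)}$ and $\Sigma^{(L)}$ on the points $x_0,\dots,x_n$. Both are positive semidefinite (see Lemma~\ref{lem:domination}). Put
\[
\alpha=(H^*)^{-1}k_{te},\qquad a=(1,-\alpha)\in\R^{n+1},\qquad u(t)=\big(\kappa f(\theta(t),x_i)\big)_{i=0}^n.
\]
Put also $B=2nL/\lambda_0$ and $R=4B/\kappa$. Since $\lambda_0\le L+1$, we have $B\ge n$.

The last $n$ coordinates of $\bar\Theta a$ vanish, and $0\le a^\top\bar\Theta a=L+1-\alpha^\top H^*\alpha$. Therefore
\begin{equation}\label{eq:a}
a^\top\bar\Theta a\le L+1,\qquad \norm{a}^2\le1+(L+1)/\lambda_0\le2B/n.
\end{equation}
We first show that $a^\top u$ is almost constant whenever the kernel is.

\begin{lem}[Stable Kernel $\Rightarrow$ Almost Conserved Quantity]\label{lem:flow}
Let $\omega\le\lambda_0/2$, and suppose $|u_i(0)|\le1$ for $i\in[n]$. Suppose that whenever $\norm{\theta-\theta(0)}\le R$ and $v_i\in\partial f(\theta,x_i)$, the Gram matrix $H$ of $v_0,\dots,v_n$ satisfies $\norm{H-\bar\Theta}\le\omega$. Then every gradient flow converges, and
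\[
|f_{nn}(x_{te})-f_{ntk}(x_{te})|\le|a^\top u(0)|+6\sqrt B\,\omega/\lambda_0.
\]
\end{lem}

\begin{proof}
Let $r=(0,u_1-y_1,\dots,u_n-y_n)$, so that $\norm{r(0)}\le2\sqrt n$. Consider the flow up to the first time $t_*\le\infty$ at which it reaches distance $R$ from $\theta(0)$. By \eqref{eq:flow} and \eqref{eq:chain}, at almost every such time $\dot u=-\kappa^2Hr$ for a Gram matrix $H$ as in the statement. Hence $\frac{d}{dt}\norm{r}^2\le-\kappa^2\lambda_0\norm{r}^2$, and
\[
\int_0^{t_*}\kappa^2\norm{r}\,dt\le4\sqrt n/\lambda_0.
\]
Since $\norm{v_i}^2\le L+1+\omega\le3L$, we have $\norm{\dot\theta}\le\kappa\sqrt{3nL}\,\norm{r}$. The path thus has length at most $7n\sqrt L/(\kappa\lambda_0)<R$. So $t_*=\infty$, the flow converges, and $r\to0$. In particular, $a^\top u(\infty)=f_{nn}(x_{te})-f_{ntk}(x_{te})$. Because $a^\top\bar\Theta r=0$,
\[
|a^\top\dot u|=\kappa^2\,|a^\top(H-\bar\Theta)r|\le\omega\norm{a}\,\kappa^2\norm{r}.
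\]
Integrate this and use \eqref{eq:a}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\epsilon/(12B^{3/2})$ and $\omega=2n\eta$, so that $\omega/\lambda_0\le B\eta\le1/12$. Apply Theorem~\ref{thm:init} to each pair of points, with accuracy $\eta/(2L)$. Apply Lemma~\ref{lem:stable} below to each point, with radius $R$ and accuracy $\eta/(10\sqrt L)$. Give each application failure probability $\delta/(12n^2)$, for a total of at most $\delta/2$. These applications require
\[
m\ge CL^{10}B^6\epsilon^{-4}\log(2Ln/\delta)\quad\text{and}\quad m^{1/3}\ge CL^{10}B^5\kappa^{-2}\epsilon^{-2}\log(2Lmn/\delta),
\]
and both follow from \eqref{eq:width}.

The initial gradients have norm at most $\sqrt{3L}$, and their inner products are within $\eta/2$ of the entries of $\bar\Theta$. Throughout the ball, every entry of $H-\bar\Theta$ is therefore at most $\eta$ in absolute value. This gives $\norm{H-\bar\Theta}\le\omega$.

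Now condition on the hidden layers at initialization. Then $u(0)$ is a centered Gaussian vector with covariances $\kappa^2\ip{g^{(L)}(x_i)}{g^{(L)}(x_j)}$. The first claim of Theorem~\ref{thm:init} involves only the hidden layers, and it puts these inner products within $\eta$ of the entries of $\bar\Sigma$. When it holds, each $u_i(0)$ has variance at most $2\kappa^2$. Moreover, \eqref{eq:a} and Lemma~\ref{lem:domination} below show that $a^\top u(0)$ has variance at most
\[
\kappa^2\big(a^\top\bar\Sigma a+\omega\norm{a}^2\big)\le\kappa^2(13+4B\eta)\le14\kappa^2.
\]
By the Gaussian tail bound and the choice of $\kappa$, we get $\max_i|u_i(0)|\le1$ and $|a^\top u(0)|\le\epsilon/2$, except with a further probability $\delta/2$. Lemma~\ref{lem:flow} then bounds the error by $\epsilon/2+6B^{3/2}\eta=\epsilon$.
\end{proof}

\subsection{Gradient Perturbation Near Initialization}

\begin{lem}[Resolvent Bound $\Rightarrow$ Stable Gradient]\label{lem:stable}
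Let $\norm{x}\le1$, $R\ge1$ and $\eta,\delta\in(0,1]$. Suppose $m^{1/3}\ge CL^9R^2\eta^{-2}\log(2Lm/\delta)$. With probability at least $1-\delta$ over the initialization $\theta$,
\[
\norm{v-\nabla f(\theta,x)}\le\eta\qquad\text{for all }\norm{\Delta}\le R\text{ and all }v\in\partial f(\theta+\Delta,x).
\]
\end{lem}

\begin{proof}
We may take $\norm{x}=1$. Put $q=\log(8N/\delta)$, which is at most $\min(p,m^{1/3})$. Put $b=(I-AD)^{-\top}e_N$, so that $\nabla f=T^\top b$.

\paragraph{Events at initialization.}
We assume the event of Lemma~\ref{lem:resolvent}, together with
\[
\text{(a) }\tfrac12\le\norm{g^{(h)}}\le2\text{ for all }h,\quad
\text{(b) }\#\{i:|z_i|\le m^{-1/3}\}\le CLm^{2/3},\quad
\text{(c) }\norm{A^\top b}_\infty\le2\Lambda\sqrt{q/m}.
\]
Theorem~\ref{thm:init} gives (a) except with probability $\delta/2$.

For (b), condition on the layers before $h$, with $\norm{g^{(h-1)}}\ge\frac12$. Each neuron of layer $h$ is then counted independently with probability at most $2m^{-1/3}$. By \eqref{eq:bernstein} and \eqref{eq:markov}, a hidden layer contributes at most $2m^{2/3}+C\sqrt{qm}$, except with probability $e^{-q}$.

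For (c), the last coordinate of $A^\top b$ is zero. For a hidden neuron $i$, the coordinate $[A^\top b]_i$ is a sum over the paths from $i$ to the output, with the gate of $i$ omitted. So, if $E$ is $D$ with its $i$-th entry set to $1$, then
\[
[A^\top b]_i=e_N^\top(I-AE)^{-1}e_i=\sqrt{2/m}\,W^{(L+1)}\psi_i,
\]
where $\psi_i$ is the $L$-th block of $E(I-AE)^{-1}e_i$. This vector is independent of $W^{(L+1)}$, so $|W^{(L+1)}\psi_i|\le\sqrt{2q}\,\norm{\psi_i}$ except with probability $2e^{-q}$. Also $\norm{\psi_i}\le\Lambda$ by Lemma~\ref{lem:resolvent}.

The total failure probability is at most $\delta/2+(1+L+2Lm)e^{-q}\le\delta$. The rest of the proof is deterministic. Tildes refer to the parameters $\theta+\Delta$. We have $\norm{\tilde A-A}\le R\sqrt{2/m}\le1/(2\Lambda)$. A perturbation of this size lowers a least singular value by at most $1/(2\Lambda)$, so
\begin{equation}\label{eq:perturbed}
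\norm{(I-\tilde AE)^{-1}}\le2\Lambda\quad\text{for every gate matrix $E$ that differs from $D$ in at most $s$ entries.}
\end{equation}

\paragraph{Forward identity.}
Suppose for the moment that $\norm{\tilde z-z}\le5\Lambda R$, and let $F=\{i:|\tilde z_i-z_i|\ge|z_i|\}$. Outside $F$, the numbers $z_i$ and $\tilde z_i$ are nonzero and have the same sign. Each $i\in F$ has $|z_i|\le m^{-1/3}$ or $|\tilde z_i-z_i|>m^{-1/3}$. By (b) and the assumption on $m$,
\begin{equation}\label{eq:flips}
|F|\le C\Lambda^2R^2m^{2/3}\le\frac{m}{2Lq}\le s.
\end{equation}
Taking difference quotients of $\sigma$, write $\sigma(\tilde z)-\sigma(z)=E(\tilde z-z)$ with a gate matrix $E$ that agrees with $D$ outside $F$. Subtracting the two instances of \eqref{eq:system} gives
\[
(I-\tilde AE)(\tilde z-z)=T\Delta.
\]
By \eqref{eq:perturbed} and (a), $\norm{\tilde z-z}\le4\Lambda R$.

The function $\Delta\mapsto\norm{\tilde z-z}$ is continuous on the ball $\norm{\Delta}\le R$ and vanishes at its center. We have just shown that it takes no value in $(4\Lambda R,5\Lambda R]$. Hence $\norm{\tilde z-z}\le4\Lambda R$ and \eqref{eq:flips} hold on the whole ball. In particular, $\norm{\tilde T-T}\le4\Lambda R\sqrt{2/m}$.

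\paragraph{Backward identity.}
Now let $E$ be admissible at $\theta+\Delta$, and put $\tilde b=(I-\tilde AE)^{-\top}e_N$. Again $E$ agrees with $D$ outside $F$. From $(I-\tilde AE)^\top\tilde b=e_N=(I-AD)^\top b$ we get
\[
(I-\tilde AE)^\top(\tilde b-b)=E(\tilde A-A)^\top b+(E-D)A^\top b.
\]
By \eqref{eq:perturbed}, \eqref{eq:flips}, (c) and $\norm{b}\le\Lambda$,
\[
\norm{\tilde b-b}\le2\Lambda\Big(\Lambda R\sqrt{2/m}+2\Lambda\sqrt{|F|\,q/m}\Big)\le C\Lambda^3R\sqrt q\,m^{-1/6}.
\]
Since $\norm{\tilde b}\le2\Lambda$, we conclude that
\[
\norm{\tilde T^\top\tilde b-T^\top b}\le2\Lambda\norm{\tilde T-T}+2\norm{\tilde b-b}\le C\Lambda^3R\sqrt q\,m^{-1/6}\le\eta.
\]
This bound passes to convex combinations of the vectors $\tilde T^\top\tilde b$.
\end{proof}

\subsection{Variance of the Initial Output}

The last lemma concerns only the limiting kernels. The recursion \eqref{eq:ntk} readily gives $\bar\Sigma\preceq\bar\Theta$, which would prove the theorem with $\kappa$ smaller by a factor $\sqrt L$. The following sharper comparison makes $\kappa$ independent of the depth.

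\begin{lem}[Comparison of the Two Kernels]\label{lem:domination}
We have $0\preceq\bar\Sigma\preceq\frac{13}{L+1}\bar\Theta$.
\end{lem}

\begin{proof}
By homogeneity we may take unit inputs, and regard the kernels as functions of $\rho=\ip{x}{x'}$. Call a function \emph{positive} if it is a power series in $\rho$ with nonnegative coefficients, convergent on $[-1,1]$. Such a function is a positive semidefinite kernel. The functions $\phi'$, $\phi$ and $1-\sqrt{1-\rho^2}$ are positive. Hence so are $\Sigma^{(h)}$, $\phi'(\Sigma^{(h)})$ and $1-\sqrt{1-(\Sigma^{(h)})^2}$.

We show by induction that $Q_h=13\Theta^{(h)}-(h+1)\Sigma^{(h)}$ is positive. We have $Q_0=12\rho$, and \eqref{eq:phi} and \eqref{eq:ntk} give
\[
Q_{h+1}=\phi'(\Sigma^{(h)})\,Q_h+\Big[12\,\Sigma^{(h+1)}-\frac{h+1}{\pi}\sqrt{1-(\Sigma^{(h)})^2}\Big].
\]
Only the constant coefficient of the bracket could be negative, so we evaluate it at $\rho=0$. There $\Sigma^{(h+1)}\ge\phi(0)=1/\pi$. Writing $w_h=1-\Sigma^{(h)}(0)\in(0,1]$, it suffices to show that $(h+1)\sqrt{2w_h}\le12$.

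Since $\arccos(1-t)\ge\sqrt{2t}$,
\[
w_h-w_{h+1}=\int_{1-w_h}^1(1-\phi'(\rho))\,d\rho=\frac1\pi\int_0^{w_h}\arccos(1-t)\,dt\ge\frac14w_h^{3/2}.
\]
By convexity of $w\mapsto w^{-1/2}$, this gives $w_{h+1}^{-1/2}\ge w_h^{-1/2}+1/8$. As $w_0=1$, we obtain $\sqrt{w_h}\le8/(h+1)$. Finally, $8\sqrt2<12$.
\end{proof}

\end{document}
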